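\documentclass{scrartcl}

\usepackage{lmodern}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage{longtable}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cont}{\mathscr{C}}
\newcommand{\trig}{\mathscr{T}}
\newcommand{\ham}{\mathsf{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\entropy}{\mathrm{Ent}}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\pair{\langle}{\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\dist}{dist}
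\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\id}{Id}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Entropic optimal transport at complex temperature and a quantum Brenier theorem on the circle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study entropic optimal transport between two smooth positive densities on the flat torus, with the heat kernel as Gibbs kernel, when the temperature $\eps$ is a small complex number. In every dimension, the entropic cost and potentials extend holomorphically to regions of the right half-plane that are tangent to the imaginary axis at $0$ to any prescribed order. On the circle, the continuation reaches the point $\eps=i\hbar$ for all small $\hbar>0$ outside a set of density zero at the origin. Its limit gives an exact solution of the free Schr\"odinger equation having the two prescribed densities at times $0$ and $\hbar$. This solution is the unique state of least kinetic energy, pure or mixed, with these densities. Some values of $\hbar$ must be excluded: for certain analytic marginals there is no solution when $\hbar/2\pi$ is rational. The proofs combine a dissipation estimate that is uniform up to the imaginary axis with a multiscale analysis of a kicked rotor.
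\end{abstract}

\tableofcontents

\section*{Notations}
\begin{longtable}{p{0.17\textwidth}p{0.76\textwidth}}
$\TT^d$ & the torus $(\R/2\pi\Z)^d$, with its Lebesgue measure normalized to mass one;\\
$\hat u(k)$ & Fourier coefficients of $u$;\\
$\pair{u,w}$, $(u|w)$ & the bilinear pairing $\int uw$ and the Hermitian product $\int\bar uw$;\\
$\norm{\cdot}$, $H^k$ & norm of $L^2(\TT^d;\CC)$ and Sobolev space of order $k\in\Z$;\\
$B^\top$, $B^*$, $\bar B$ & transpose, adjoint and complex conjugate of an operator $B$;\\
$\ham$, $P_\eps$ & the operators $-\Delta/2$ and $e^{-\eps\ham}$, for $\re\eps\ge0$;\\
$\sigma$, $\hbar$ & real and imaginary parts of $\eps$;\\
$m^\pm$ & square roots of the marginal densities $\mu^\pm$;\\
$\trig_L$ & trigonometric polynomials on $\TT$ of degree at most $L$;\\
$\Pi_L$, $\Pi_+$ & projections on the frequencies $\abs k\le L$ and $k\ge0$, when $d=1$.
\end{longtable}

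\section{Introduction}

Let $\mu^-$ and $\mu^+$ be smooth positive probability densities on $\TT^d$. The periodic version of the quadratic \emph{entropic optimal transport} (EOT) problem at temperature $\eps>0$ is
\begin{equation}\label{eot}
v_\eps\coloneqq\min_\gamma\Big\{\int c_\eps\dd\gamma+\eps\,\entropy(\gamma\,|\,\mu^-\otimes\mu^+)\Big\},\qquad
e^{-c_\eps(x,y)/\eps}\coloneqq\sum_{j\in\Z^d}e^{-\abs{x-y+2\pi j}^2/2\eps},
\end{equation}
where $\gamma$ ranges over the couplings of $\mu^-$ and $\mu^+$. The Gibbs kernel $e^{-c_\eps/\eps}$ equals $(\eps/2\pi)^{d/2}$ times the kernel $p_\eps$ of $P_\eps$. The minimizer has density $m^-(x)m^+(y)e^{(\phi_\eps(x)+\psi_\eps(y))/\eps}p_\eps(x,y)$, where the \emph{potentials} $(\phi_\eps,\psi_\eps)$ form the unique real solution of the Schr\"odinger system
\begin{equation}\label{system}
e^{\psi/\eps}P_\eps\big(e^{\phi/\eps}m^-\big)=m^+,\qquad e^{\phi/\eps}P_\eps\big(e^{\psi/\eps}m^+\big)=m^-
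\end{equation}
such that $\int\phi\,\mu^-=0$. Consequently,
\begin{equation}\label{value}
v_\eps=\int\phi_\eps\,\mu^-+\int\psi_\eps\,\mu^++\frac d2\eps\log\frac{2\pi}\eps-\frac\eps2\sum_\pm\int\mu^\pm\log\mu^\pm .
\end{equation}
We write $v_0$ for the transport cost associated with half the squared distance, and $(\phi_0,\psi_0)$ for the Kantorovich potentials with the same normalization.

Schr\"odinger's interest in this system came from its resemblance to wave mechanics \cite{Sch32}. If $\eps=i\hbar$ and $\phi,\psi$ are real, the two equations in \eqref{system} are equivalent, and they imply that the wave function $\Psi=m^-e^{-i\phi/\hbar}$ satisfies
\begin{equation}\label{pauli}
\abs{\Psi}^2=\mu^-,\qquad \abs{e^{i\hbar\Delta/2}\Psi}^2=\mu^+ .
\end{equation}
One is thus looking for a free quantum particle whose position has a prescribed law at two different times. The substitution $\eps\to i\hbar$ is only formal. The positivity of the kernel and the convexity of \eqref{eot}, on which the existence theory for \eqref{system} rests, are both lost.

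\bigskip

Our starting point is the paper of Carlier, Pegon and Tamanini \cite{CPT23}. For a fixed continuous cost and compactly supported marginals, they show that the entropic cost and potentials are analytic in $\eps>0$. For non-degenerate costs and bounded densities, they identify the singular term $\frac d2\eps\log(1/\eps)$ at the origin. They also point out that analyticity gives a meaning to $v_\eps$ for some complex $\eps$ \cite[Remark~2.2]{CPT23}, but their argument does not say which ones. We ask how far the continuation goes near the singular point, and whether it turns the Schr\"odinger system into a solution of \eqref{pauli}. Our first result is that it comes very close to the imaginary axis.

\begin{theorem}\label{thm:complex}
Let $\mu^\pm$ be smooth positive probability densities on $\TT^d$ and let $A\ge2$ be an integer. There is $\eps_0>0$ such that $\eps\mapsto(\phi_\eps,\psi_\eps)$ extends from $(0,\eps_0)$ to a holomorphic family of continuous solutions of \eqref{system} on
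\[
U\coloneqq\big\{\eps\in\CC:\ \abs\eps<\eps_0,\ \re\eps>\abs\eps^A\big\}.
\]
Moreover $\norm{\phi_\eps-\phi_0}_\infty+\norm{\psi_\eps-\psi_0}_\infty=O(\abs\eps^2)$ on $U$. In particular $v_\eps$ extends holomorphically to $U$, where
\[
v_\eps=v_0+\frac d2\eps\log\frac{2\pi}\eps-\frac\eps2\sum_\pm\int\mu^\pm\log\mu^\pm+O(\abs\eps^2).
\]
\end{theorem}

Our main result is that, on the circle, the continuation reaches most points of the axis near $0$. Recall that a \emph{state} is an operator $\Gamma=\sum_j\gamma_j\,u_j(u_j|\cdot)$, with $(u_j)$ orthonormal, $\gamma_j\ge0$ and $\sum_j\gamma_j=1$. It is \emph{pure} if it has rank one. Let $\mathcal S_\hbar$ be the set of states such that
\[
\sum_j\gamma_j\abs{u_j}^2=\mu^-,\qquad\sum_j\gamma_j\abs{e^{i\hbar\Delta/2}u_j}^2=\mu^+ .
\]

\begin{theorem}\label{thm:main}
Let $\mu^\pm$ be smooth positive probability densities on the circle $\TT$ and let $A\ge2$ be an integer. There are $h_0,\lambda>0$ and a Borel set $\mathcal G\subseteq(0,h_0)$ with
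\[
\abs{(0,h)\setminus\mathcal G}\le h^A\qquad\text{for all }h\le h_0,
\]
such that the following holds for every $\hbar\in\mathcal G$.
\begin{enumerate}[(i)]
\item The potentials of Theorem~\ref{thm:complex} continue holomorphically along $\{\sigma+i\hbar:0<\sigma\le\hbar\}$. As $\sigma\downarrow0$, they converge uniformly to real functions $\phi_{i\hbar},\psi_{i\hbar}\in\cont^A(\TT)$, which differ from $\phi_0,\psi_0$ by $O(\hbar^2)$ in $\cont^A$.
\item The wave function $\Psi\coloneqq m^-e^{-i\phi_{i\hbar}/\hbar}$ satisfies $e^{i\hbar\Delta/2}\Psi=m^+e^{i\psi_{i\hbar}/\hbar}$. In particular it solves \eqref{pauli} exactly.
\item Every $\Gamma\in\mathcal S_\hbar$ satisfies
\begin{equation}\label{brenier}
\tr(\ham\Gamma)\ge(\Psi|\ham\Psi)+\frac\lambda2\big(1-(\Psi|\Gamma\Psi)\big).
\end{equation}
Hence the pure state $\Psi$ is the unique minimizer of the kinetic energy on $\mathcal S_\hbar$. Its energy is $\hbar^{-2}v_0+O(1)$.
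\end{enumerate}
\end{theorem}

Part (iii) parallels Brenier's theorem \cite{Bre91}, with mixed states in the role of plans and wave functions in the role of maps. In contrast with the classical theorem, some values of the parameter have to be left out.

\begin{proposition}\label{prop:talbot}
Let $\mu^\pm$ be smooth positive probability densities on $\TT^d$ such that $\abs{\hat\mu^-(q)}\ne\abs{\hat\mu^+(q)}$ for every $q=(j,0,\dots,0)$ with $j\ge1$. If $\hbar\in2\pi\Q\setminus\{0\}$, then $\mathcal S_\hbar$ is empty and \eqref{system} has no continuous complex solution at $\eps=i\hbar$. In particular, the potentials cannot be continued holomorphically from the right half-plane across any segment of the imaginary axis.
\end{proposition}

The assumption holds for instance for the analytic densities $\mu^-=1$ and $\mu^+=\sum_{j\in\Z}2^{-\abs j}e^{ijx_1}$. We do not know whether Theorem~\ref{thm:main} holds for $d\ge2$ (see Remark~\ref{rmk:dimension}).

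\medskip

In the \textbf{right half-plane}, we conjugate the heat flow by an approximate solution that depends only on $\eps^2$. Thanks to this parity, every term that could increase the $L^2$ norm carries a factor $\re\eps$. The conjugated flow therefore contracts at a rate of order $\re\eps$ on a hyperplane, however close $\eps$ is to the axis. Differentiating this estimate on the axis gives a lower bound for a self-adjoint operator $E$, which plays the part of the duality gap $c-\phi\oplus\psi$ in \cite{CPT23}.

On the \textbf{imaginary axis}, the linearized problem is to invert $M-1$, where $M$ is a unitary operator of kicked rotor type, with kicks of size $1/\hbar$. For uniform marginals its eigenvalues are $e^{-i\hbar k^2}$, so small divisors are present. Three facts allow us to control them. First, the bound on $E$ makes the spectrum of $M$ rotate monotonically with $\hbar$, so that resonant values of $\hbar$ are rare. Second, $M$ is close to the identity at low frequencies, because it follows the optimal transport forward and then backward. Third, $M$ is close to a copy of $-M$ around a syndetic set of frequencies. There $M-1$ is locally invertible, and these frequencies act as barriers that keep the solutions of the linearized equation from spreading.

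\subsection*{Related literature}

For real $\eps$, the expansion in Theorem~\ref{thm:complex} is known, and so is the next term \cite{CT21,Chi20}. Recent results on real small-temperature asymptotics include \cite{CGN26,NPPT26}. The use of the implicit function theorem for the Schr\"odinger system comes from \cite{CL20,CPT23}.

The formal correspondence between entropic interpolations and quantum evolutions is classical: their hydrodynamic equations differ by the sign of $\eps^2$ \cite{Zam86,Ren12,CP18}. Problem \eqref{pauli} is a periodic form of Pauli's problem, which has mostly been studied from the side of uniqueness, see \cite{Jam14}. In optics it is attacked numerically by the Gerchberg--Saxton algorithm \cite{GS72}, and optimal transport is known to provide approximate solutions \cite{Swa25}. For unitary matrices and uniform marginals, exact solutions were obtained by symplectic methods in \cite{IW15}. We are not aware of an earlier exact existence theorem for \eqref{pauli} that covers arbitrary smooth positive densities. The minimization in (iii) differs from the quantum transport problem of \cite{GMP16}, whose marginals are themselves states.

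Small divisors in two-time boundary value problems already appear in \cite{BD39}. Our iteration borrows the multiscale approach of \cite{FS83}, the excision of parameters of \cite{CW93}, the polynomial weights and eigenvalue monotonicity of \cite{BB13}, and the shrinking complex parameter domains of \cite{Arn61}. Bourgain \cite{Bou02} proved localization for the kicked rotor with small kicks, using the skew-shift structure that we also exploit. Our kicks are large and depend on the unknown, and we prove all the estimates that we need.

\subsection*{Structure of the paper}

Section~\ref{sec:flow} contains the approximate solution and the dissipation estimate. Theorem~\ref{thm:complex} and Proposition~\ref{prop:talbot} are proved in Section~\ref{sec:half}. Section~\ref{sec:linear} deals with the linearized problem on the imaginary axis, and Section~\ref{sec:main} with the proof of Theorem~\ref{thm:main}.

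\section{The conjugated heat flow}\label{sec:flow}

The only fact we need from transport theory is the following regularity result \cite{Cor99}: for smooth positive densities on $\TT^d$, the potential $\phi_0$ is smooth, $\id-D^2\phi_0$ is positive definite, and the optimal map is $\id-\nabla\phi_0$. The maps $X_t\coloneqq\id-t\nabla\phi_0$, $t\in[0,1]$, are therefore diffeomorphisms. Set
\[
\rho_0(t)\coloneqq(X_t)_\#\mu^-,\qquad S_0(t,X_t)\coloneqq-\phi_0+\tfrac t2\abs{\nabla\phi_0}^2 .
\]
Then $S_0(0)=-\phi_0$, $S_0(1)=\psi_0$, and $(\rho_0,S_0)$ solves the case $\eps=0$ of the Madelung system
\begin{equation}\label{madelung}
\partial_t\rho+\dive(\rho\nabla S)=0,\qquad\partial_tS+\frac12\abs{\nabla S}^2+\frac{\eps^2}2\frac{\Delta\sqrt\rho}{\sqrt\rho}=0 .
\end{equation}

\begin{lemma}\label{lem:wkb}
There are smooth real functions $\rho_j,S_j$ on $[0,1]\times\TT^d$, $j\ge1$, with the following property. For every $N$, the sums $\rho=\sum_{j=0}^N\eps^{2j}\rho_j$ and $S=\sum_{j=0}^N\eps^{2j}S_j$ satisfy $\rho(0)=\mu^-$ and $\rho(1)=\mu^+$, and they solve \eqref{madelung} up to $O(\abs\eps^{2N+2})$ in every $\cont^k$ norm as $\eps\to0$ in $\CC$.
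\end{lemma}

\begin{proof}
The coefficients of $\eps^{2j}$ in \eqref{madelung} give
\[
\partial_tS_j+\nabla S_0\cdot\nabla S_j=G_j,\qquad\partial_t\rho_j+\dive(\rho_j\nabla S_0)+\dive(\rho_0\nabla S_j)=\dive J_j,
\]
where $G_j$ and $J_j$ are determined by the previous terms. By the first equation, $S_j(t,X_t)$ is the sum of $\vartheta\coloneqq S_j(0)$ and a known function. The second one then becomes
\[
\partial_t\big(\rho_j(t,X_t)\det DX_t\big)=-\dive\big(\mu^-(DX_t)^{-2}\nabla\vartheta\big)+g_j(t),
\]
where $g_j(t)$ is known and has zero mean. Starting from $\rho_j(0)=0$, the condition $\rho_j(1)=0$ reads
\[
\dive\Big(\mu^-\int_0^1(DX_t)^{-2}\dd t\ \nabla\vartheta\Big)=\int_0^1g_j\dd t .
\]
This uniformly elliptic equation has a smooth real solution.
\end{proof}

From now on $N\ge1$ is fixed, $S$ and $\rho$ are the sums above, and constants may depend on $\mu^\pm$ and $N$. For $\eps=\sigma+i\hbar\ne0$ with $\sigma\ge0$, define
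\[
T_\eps\coloneqq e^{S(1)/\eps}\,P_\eps\,e^{-S(0)/\eps}.
\]

\begin{lemma}\label{lem:flow}
There are $\lambda,\eps_0>0$ such that the following holds for $\sigma\ge0$, $0<\abs\eps<\eps_0$ and every $k\in\Z$, with constants $C$ independent of $\eps$.
\begin{enumerate}[(a)]
\item $\norm{T_\eps u}_{H^k}\le C\norm u_{H^k}$. If $\sigma>0$, then $\norm{T_\eps u}_\infty\le C\sigma^{-d/2}\norm u$.
\item $\norm{T_\eps m^--m^+}_{H^k}\le C\abs\eps^{2N+1}$.
\item $\norm{T_\eps u}^2\le(1-2\lambda\sigma)\norm u^2+C\sigma\abs{\pair{u,m^-}}^2$.
\item If $\sigma=0$, then $T_\eps$ is unitary and $\norm{(T_\eps^\top T_\eps-1)u}_{H^k}\le C\abs\hbar\norm u_{H^{k+2}}$.
\item If $\sigma=0$ and $d=1$, then $\norm{[\Pi_+,T_\eps]u}\le C\norm u_{H^k}$.
\end{enumerate}
The same statements hold for $T_\eps^\top$, with $m^-$ and $m^+$ exchanged.
\end{lemma}

\begin{proof}
Let $T(t,t')\coloneqq e^{S(t)/\eps}P_{(t-t')\eps}e^{-S(t')/\eps}$ for $t'\le t$. Transposition amounts to replacing $(\rho(t),S(t))$ by $(\rho(1-t),-S(1-t))$, which accounts for the last sentence of the statement. For smooth $u$, the function $u_t=T(t,t')u$ solves
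\begin{equation}\label{conjugated}
\partial_tu_t=\eps\big(\tfrac12\Delta-W\big)u_t-\big(\nabla S\cdot\nabla+\tfrac12\Delta S\big)u_t,\qquad W\coloneqq-\eps^{-2}\big(\partial_tS+\tfrac12\abs{\nabla S}^2\big).
\end{equation}
Both $S$ and $W$ are polynomials in $\eps^2$ with smooth real coefficients. The constant term of $W$ is $W_0=\Delta R_0/2R_0$, where $R_0\coloneqq\sqrt{\rho_0}$. Hence, in every $\cont^k$ norm,
\begin{equation}\label{parity}
\im S=O(\sigma\abs\eps),\qquad\re(\eps W)=\sigma W_0+O(\sigma\abs\eps^2).
\end{equation}

\textbf{Step 1: Sobolev bounds.} The real part of $S$ contributes a skew-adjoint operator to \eqref{conjugated}. By \eqref{parity}, the contribution of its imaginary part is absorbed by the diffusion. Differentiating the equation $k\ge0$ times in space, we get
\[
\frac{\dd}{\dd t}\norm{u_t}_{H^k}^2+\frac\sigma2\norm{\nabla u_t}_{H^k}^2\le C\norm{u_t}_{H^k}^2 .
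\]
Thus $T(t,t')$ is uniformly bounded on $H^k$, and on $H^{-k}$ by transposition. The same inequality shows that the flow gains one derivative on any time interval of length $1/d$, at the price of a factor $C\sigma^{-1/2}$. Since $H^d\subseteq\cont^0$, this proves (a). By Lemma~\ref{lem:wkb}, $\sqrt\rho$ solves \eqref{conjugated} up to $O(\abs\eps^{2N+1})$, and (b) follows from Duhamel's formula.

\textbf{Step 2: dissipation.} Take $t'=0$. By \eqref{parity} and an integration by parts,
\[
\frac{\dd}{\dd t}\norm{u_t}^2=-\sigma\int\abs{\nabla(u_t/R_0)}^2R_0^2+O(\sigma\abs\eps)\norm{u_t}_{H^1}^2 .
\]
Poincar\'e's inequality bounds the integral from below by $2c\norm{u_t}_{H^1}^2-C\abs{\pair{u_t,R_0(t)}}^2$, for some $c>0$. For small $\eps_0$ we obtain
\[
\frac{\dd}{\dd t}\norm{u_t}^2\le-c\sigma\norm{u_t}^2+C\sigma\abs{\pair{u_t,R_0(t)}}^2 .
\]
The identities $\partial_tR_0+\nabla S_0\cdot\nabla R_0+\frac12R_0\Delta S_0=0$ and $(\frac12\Delta-W_0)R_0=0$ give $\frac{\dd}{\dd t}\pair{u_t,R_0(t)}=O(\abs\eps^2)\norm u$. So $\pair{u_t,R_0(t)}=\pair{u,m^-}+O(\abs\eps^2)\norm u$, and (c) follows from Gronwall's lemma.

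\textbf{Step 3: the imaginary axis.} If $\sigma=0$, then $S$ is real, $T_\eps$ is unitary, and $T_\eps^\top T_\eps-1=T_\eps^\top(T_\eps-T_{-\eps})$. The generators of $T_\eps$ and $T_{-\eps}$ differ by $2\eps(\frac12\Delta-W)$, so (d) follows from Duhamel's formula and Step~1.

If $d=1$, the projection $\Pi_+$ commutes with $\partial_x$. For a smooth function $g$, the non-zero matrix entries of $[\Pi_+,g]$ are $\pm\hat g(k-j)$ with $\abs{k-j}=\abs k+\abs j$, so this operator is smoothing. The commutator of $\Pi_+$ with the generator $G_t$ of \eqref{conjugated} is thus uniformly bounded from $H^k$ to $L^2$. We get (e) from $[\Pi_+,T_\eps]=\int_0^1T(1,t)[\Pi_+,G_t]T(t,0)\dd t$.
\end{proof}

\section{Continuation in the right half-plane}\label{sec:half}

We look for exact solutions as corrections of the approximate one. Given continuous complex functions $\alpha,\beta$, we set
\begin{equation}\label{defT}
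a\coloneqq-\frac{S(0)}\eps+\alpha,\qquad b\coloneqq\frac{S(1)}\eps+\beta,\qquad T=T_\eps[\alpha,\beta]\coloneqq e^bP_\eps e^a=e^\beta T_\eps e^\alpha .
\end{equation}
The pair $(\phi,\psi)=(\eps a,\eps b)$ solves \eqref{system} if and only if the two \emph{residuals} $Tm^--m^+$ and $T^\top m^+-m^-$ vanish. In that case we call $(\alpha,\beta)$ a \emph{solution}.

\subsection{Existence and uniqueness}

\begin{definition}
Let $\sigma>0$. The pair $(\alpha,\beta)$ is \emph{admissible} at $\eps$ if
\[
\norm\alpha_\infty,\norm\beta_\infty<\kappa\qquad\text{and}\qquad\norm{\re\alpha}_\infty,\norm{\re\beta}_\infty<\kappa\sigma .
\]
\end{definition}

Here $\kappa\in(0,\lambda/8)$ is a small constant. For an admissible pair, the multipliers $e^\alpha,e^\beta$ have norm at most $e^{\kappa\sigma}$, and $\abs{\pair{e^\alpha u,m^-}}\le\abs{\pair{u,m^-}}+2\kappa\norm u$. By Lemma~\ref{lem:flow}(c), we may therefore fix $\kappa$ so that all admissible pairs satisfy
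\begin{equation}\label{dissipation}
\norm{Tu}^2\le(1-\lambda\sigma)\norm u^2+C\sigma\abs{\pair{u,m^-}}^2,
\end{equation}
as well as the corresponding inequality for $T^\top$ and $m^+$.

\begin{proposition}\label{prop:finish}
If $\eps_0$ is small enough, the following holds in the half-disc $\{\sigma>0,\ \abs\eps<\eps_0\}$.
\begin{enumerate}[(a)]
\item Suppose that $(2\alpha,2\beta)$ is admissible and that both residuals of $(\alpha,\beta)$ have uniform norm at most $\sigma^{2d+3}$. Then there is an admissible solution within uniform distance $\sigma^2$ of $(\alpha,\beta)$.
\item Two admissible solutions differ by $(t,-t)$ for some constant $t$.
\item The set $\Omega$ of those $\eps$ at which an admissible solution exists is open. The corresponding potentials, normalized by $\int\phi\,\mu^-=0$, are holomorphic on $\Omega$. At real points of $\Omega$ they are the potentials of \eqref{eot}.
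\end{enumerate}
\end{proposition}

\begin{proof}
(a) For $(u,w)\in\cont^0\times\cont^0$, let $T'\coloneqq T_\eps[\alpha+u/m^-,\beta+w/m^+]$ and
\[
\Phi(u,w)\coloneqq\big(T'^\top m^+-m^-,\ T'm^--m^+\big)+\big(\pair{u,m^-}-\pair{w,m^+}\big)(m^-,-m^+).
\]
The first term is orthogonal to $(m^-,-m^+)$, so every zero of $\Phi$ gives a solution. Let $r\coloneqq\sigma^{2d+3}$ and $J\coloneqq D\Phi(0)$. Split $L^2\times L^2$ into the plane $\CC m^-\times\CC m^+$ and its orthogonal complement. Up to an operator of norm $O(r)$, $J$ is block diagonal. It equals $2$ on the plane. On the complement it is the identity plus the compression of $(u,w)\mapsto(T^\top w,Tu)$, whose norm is at most $(1-\lambda\sigma)^{1/2}$ by \eqref{dissipation}. Hence $J^{-1}$ has norm at most $C/\sigma$ on $L^2\times L^2$.

Moreover, $J$ is the sum of a multiplication by $1+O(r)$ and an operator of norm at most $C\sigma^{-d/2}$ from $L^2$ to $\cont^0$. So $J^{-1}$ has norm at most $C\sigma^{-1-d/2}$ on $\cont^0\times\cont^0$. On the unit ball of this space, $D^2\Phi$ is bounded by $C\sigma^{-d/2}$. Since $\sigma^{-2-3d/2}r$ is small, $\id-J^{-1}\Phi$ is a contraction of a ball of radius $C\sigma^{-1-d/2}r\le\sigma^2$. Its fixed point gives a solution, which is admissible because $\sigma^2<\kappa\sigma/2$.

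(b) Let $(\alpha,\beta)$ and $(\alpha+f,\beta+g)$ be admissible solutions, and let $T=T_\eps[\alpha,\beta]$. Then
\[
T(e^fm^-)=e^{-g}m^+,\qquad T^\top(e^gm^+)=e^{-f}m^- .
\]
The operator $T$ maps $m^-$ to $m^+$ and $(m^-)^\perp$ into $(m^+)^\perp$, and symmetrically for $T^\top$. Thus \eqref{dissipation} yields
\[
\var_{\mu^+}(e^{-g})\le(1-\lambda\sigma)\var_{\mu^-}(e^f),\qquad\var_{\mu^-}(e^{-f})\le(1-\lambda\sigma)\var_{\mu^+}(e^g).
\]
On the other hand $\abs{e^{f(x)}-e^{f(x')}}\le e^{4\kappa\sigma}\abs{e^{-f(x)}-e^{-f(x')}}$, so $\var(e^f)\le e^{8\kappa\sigma}\var(e^{-f})$, and likewise for $g$. As $e^{8\kappa\sigma}(1-\lambda\sigma)<1$, all these variances vanish. So $f$ and $g$ are small constants with $e^{f+g}=1$.

(c) For $\sigma>0$, the map $\Phi$ is holomorphic in $(\eps,u,w)$. The proof of (a) shows that $J$ is invertible at any admissible solution. The holomorphic implicit function theorem and (b) give the first two claims. For real $\eps$, the conjugate of an admissible solution is another one, so the normalized potentials are real.
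\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complex}]
Choose $N$ with $2N\ge A(2d+3)$. For $\eps\in U$ and small $\eps_0$, Lemma~\ref{lem:flow}(b) bounds the residuals of $(0,0)$ by $C\abs\eps^{2N+1}\le\sigma^{2d+3}$. Hence $U\subseteq\Omega$, with a solution of size at most $\sigma^2$. Since $S=S_0+O(\abs\eps^2)$, the estimates follow from \eqref{defT} and \eqref{value}.
\end{proof}

\subsection{The duality gap and the rational obstruction}

On the imaginary axis, \eqref{dissipation} reduces to an equality, but its derivative in $\sigma$ still carries information.

\begin{lemma}\label{lem:gap}
Let $\eps=i\hbar$ with $0<\hbar<\eps_0$. Let $\alpha,\beta\in\cont^2$ be purely imaginary and let $\alpha',\beta'\in\cont^0$ be real, all four with uniform norm less than $\kappa/2$. Define the real functions $a'\coloneqq\alpha'-\partial_\eps(S(0)/\eps)$ and $b'\coloneqq\beta'+\partial_\eps(S(1)/\eps)$, and the self-adjoint operator
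\[
E\coloneqq\ham-a'-P_\eps^*\,b'\,P_\eps .
\]
Then $2(w|Ew)\ge\lambda\norm w^2-C\abs{(e^am^-|w)}^2$ for every $w\in H^2$.
\end{lemma}

\begin{proof}
For small $\sigma>0$, the pair $(\alpha+\sigma\alpha',\beta+\sigma\beta')$ is admissible at $\sigma+i\hbar$. Let $T(\sigma)$ be the corresponding operator and let $u=e^{-a}w$. The curve $\sigma\mapsto T(\sigma)u$ is right differentiable in $L^2$ at $0$, with derivative $-T(0)e^{-a}Ew$. Since $T(0)$ and $e^a$ are unitary, the derivative of $\norm{T(\sigma)u}^2$ at $0$ is $-2(w|Ew)$. It remains to differentiate \eqref{dissipation}.
\end{proof}

For $q\in\Z^d$, let $\tau_{\hbar q}$ be the translation $u\mapsto u(\cdot-\hbar q)$. Expanding $\abs{k+q}^2$ gives the Galilean invariance
\begin{equation}\label{galilei}
e^{-iq\cdot x}P_{i\hbar}e^{iq\cdot x}=e^{-i\hbar\abs q^2/2}\,\tau_{\hbar q}P_{i\hbar}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:talbot}]
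Choose $q=(j,0,\dots,0)$ with $j\ge1$ and $\hbar j\in2\pi\Z$. Then $\tau_{\hbar q}$ is the identity, and \eqref{galilei} gives
\[
\int e^{-iq\cdot x}g\,P_{i\hbar}f=e^{-i\hbar\abs q^2/2}\int e^{-iq\cdot x}f\,P_{i\hbar}g\qquad\text{for all }f,g\in L^2 .
\]
Given a solution of \eqref{system}, take $f=e^{\phi/\eps}m^-$ and $g=e^{\psi/\eps}m^+$. Given a state in $\mathcal S_\hbar$, let $f$ run over its eigenfunctions, take $g=\overline{P_{i\hbar}f}$, and average with the eigenvalues as weights. In both cases we find $\abs{\hat\mu^+(q)}=\abs{\hat\mu^-(q)}$, a contradiction.

Finally, any continuation of the potentials inside the right half-plane solves \eqref{system}, by the identity theorem. A uniform limit at $i\hbar$ would solve it as well, by strong continuity of $P_\eps$.
\end{proof}

\section{The linearized problem on the imaginary axis}\label{sec:linear}

In the rest of the paper $d=1$, $h>0$ is small and $\hbar\in[h,2h)$. We fix an integer $s\ge1$. Constants may depend on $s$, but not on $h$ or on the scales introduced below. In this section $\eps=i\hbar$ and the functions $\alpha,\beta$ are purely imaginary, so that
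\[
M\coloneqq T^\top T=e^aP_{i\hbar}e^{2b}P_{i\hbar}e^a
\]
is unitary and equal to its transpose. We want to invert $M-1$ approximately, modulo its approximate null vector $m^-$. We do this by studying $M-1$ and $M+1$ together.

\subsection{Weighted norms and the first barrier}

For $\ell\ge1$, let $w_\ell(k)\coloneqq(1+\abs k/\ell)^s$ and
\[
\norm u_\ell\coloneqq\Big(\sum_kw_\ell(k)^2\abs{\hat u(k)}^2\Big)^{1/2},\qquad
\norm u_\ell^*\coloneqq\Big(\sum_k\frac{\abs{\hat u(k)}^2}{w_\ell(k)^2}\Big)^{1/2},\qquad
\abs g_\ell\coloneqq\sum_kw_\ell(k)\abs{\hat g(k)} .
\]
The first two norms define Hilbert spaces $X_\ell$ and $X_\ell^*$, which are dual for $\pair{\cdot,\cdot}$. The weight is submultiplicative and increases with $\abs k$. Hence $\abs\cdot_\ell$ is an algebra norm, and Young's inequality gives
\begin{equation}\label{mult}
\norm{gu}_\ell\le\abs g_\ell\norm u_\ell,\qquad\norm{gu}_\ell^*\le\abs g_\ell\norm u_\ell^*,\qquad\norm{[\Pi_+,g]u}\le\abs g_\ell\norm u_\ell^* .
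\end{equation}
For $\ell\le L$ and $\theta=(\ell/L)^s$, comparing the weights gives
\begin{equation}\label{tail}
\norm{(1-\Pi_L)u}_L\le C\theta\norm u_\ell,\qquad\norm{(1-\Pi_L)u}_\ell^*\le C\theta\norm u_L^* .
\end{equation}
In particular, a Fourier multiplier $B$ whose symbol is bounded by $2$ on $\Z$ and by $\xi$ on $[-L,L]$ satisfies
\begin{equation}\label{symbol}
\norm{Bu}_\ell^*\le\xi\norm u_\ell^*+C\theta\norm u_L^* .
\end{equation}
Finally, $\norm u_\ell$ is equivalent to $\norm u+\ell^{-s}\norm u_{H^s}$, uniformly in $\ell$. So if $\abs\alpha_\ell,\abs\beta_\ell\le1$, Lemma~\ref{lem:flow}(a),(e) and \eqref{mult} show that
\begin{equation}\label{bounded}
\begin{gathered}
T,\ T^\top\text{ are bounded by $C$ on $X_L$ and $X_L^*$ for all }L\ge\ell,\\
[\Pi_+,T],\ [\Pi_+,T^\top]\text{ are bounded by $C$ from $X_\ell^*$ to }L^2 .
\end{gathered}
\end{equation}

\begin{definition}
Put $q_+(u)\coloneqq0$ and $q_-(u)\coloneqq\abs{\pair{u,m^-}}$. We say that $M$ satisfies the \emph{barrier estimate} $\mathrm B_\pm(\ell,L,K)$ if
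\[
\norm u_\ell^*\le K\Big(\norm{(M\pm1)u}_\ell^*+q_\pm(u)+(\ell/L)^s\norm u_L^*\Big)\qquad\text{for all }u\in L^2 .
\]
We say that $M$ is \emph{non-resonant at scale $L$} if, for both signs,
\[
\norm u\le L^{10}\big(\norm{(M\pm1)u}+q_\pm(u)\big)\qquad\text{for all }u\in\trig_{2L}.
\]
\end{definition}

\begin{lemma}\label{lem:first}
If $\alpha=\beta=0$ and $h$ is small, then $M$ satisfies $\mathrm B_+(1,h^{-1/3},K_0)$ for a constant $K_0\ge1$.
\end{lemma}

\begin{proof}
Let $L=h^{-1/3}$. Apply Lemma~\ref{lem:flow}(d) to $\Pi_Lu$, and \eqref{bounded} and \eqref{tail} to $(1-\Pi_L)u$. This gives
\[
\norm{(M-1)u}_1^*\le ChL^2\norm u_1^*+CL^{-s}\norm u_L^* .
\]
The claim follows, since $2u=(M+1)u-(M-1)u$ and $hL^2=h^{1/3}$ is small.
\end{proof}

\subsection{From one scale to the next}

We call $\hbar$ \emph{$\eta$-Diophantine} if $\dist(q\hbar,2\pi\Z)\ge\eta q^{-2}$ for all integers $q\ge1$. The other points of $[0,2\pi]$ have measure at most $4\eta$. The next lemma is a standard quantitative form of Weyl's equidistribution theorem.

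\begin{lemma}\label{lem:weyl}
Let $\eta$ be small and let $\hbar$ be $\eta$-Diophantine. For each sign, any $J\ge\eta^{-31}$ consecutive integers include some $\nu$ such that
\begin{equation}\label{return}
\dist(\hbar\nu,2\pi\Z)\le\eta,\qquad\abs{e^{-i\hbar\nu^2}\mp1}\le\eta .
\end{equation}
\end{lemma}

\begin{proof}
For $(j,q)\ne(0,0)$, let $Z$ be the average of $e^{i\hbar(j\nu+q\nu^2)}$ over these integers. If $q=0$, summing the geometric series gives $\abs Z\le Cj^2/(\eta J)$. If $q\ne0$, van der Corput's inequality with $\lceil J^{1/3}\rceil$ shifts gives
\[
\abs Z^2\le CJ^{-1/3}+\max_{1\le r\le J^{1/3}}\frac C{J\dist(2qr\hbar,2\pi\Z)}\le Cq^2\eta^{-1}J^{-1/3}.
\]
In both cases $\abs Z\le C(\abs j+\abs q)^2\eta^{-1}J^{-1/6}$. Take a rescaled smooth bump $\chi\ge0$ on $\TT^2$, of mean one and supported within distance $\eta$ of $(0,0)$ or of $(0,\pi)$, according to the sign. It satisfies $\sum(\abs j+\abs q)^2\abs{\hat\chi(j,q)}\le C\eta^{-4}$. The average of $\chi(\hbar\nu,\hbar\nu^2)$ is therefore at least $1-C\eta^{-5}J^{-1/6}>0$.
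\end{proof}

\begin{proposition}\label{prop:scale}
There is a constant $c>0$ with the following property. Let $1\le\ell\le L\le\ell'$ and $K\ge1$, and set
\[
L'\coloneqq\ell'^2,\qquad\theta\coloneqq(\ell/L)^s,\qquad K'\coloneqq KL'^{10}\log L' .
\]
Let $\alpha,\beta\in\trig_L$ satisfy $\abs\alpha_\ell,\abs\beta_\ell\le1$, and let $\hbar$ be $\eta$-Diophantine, where
\[
\ell'\ge\eta^{-32},\qquad K\eta(h^{-1}+L)\le c,\qquad K'\theta\le c .
\]
If $M$ satisfies $\mathrm B_+(\ell,L,K)$ and is non-resonant at scale $L'$, then it satisfies both estimates $\mathrm B_\pm(\ell',L',CK')$.
\end{proposition}

\begin{proof}
Fix a sign and $u\in L^2$, and let $f\coloneqq(M\pm1)u$. For $\nu\in\Z$, write $u_\nu=e^{-i\nu x}u$, $f_\nu=e^{-i\nu x}f$ and $M_\nu=e^{-i\nu x}Me^{i\nu x}$.

\textbf{Step 1: copies of the barrier.} Let $\nu$ satisfy \eqref{return} and put $\tau=\tau_{\hbar\nu}$. By \eqref{galilei},
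\[
M_\nu=e^{-i\hbar\nu^2}\;e^{a-\tau a}\,\tau\,T^\top\;e^{b-\tau b}\,\tau\,T .
\]
Here $\abs{a-\tau a}_\ell+\abs{b-\tau b}_\ell\le C\eta(h^{-1}+L)$. The translation $\tau$ commutes with $\Pi_+$, and the symbol of $\tau-1$ is bounded by $\eta L$ on $[-L,L]$. Using \eqref{mult}, \eqref{symbol} and \eqref{bounded} on one factor at a time, we obtain
\begin{gather*}
\norm{[\Pi_+,M_\nu]u_\nu}\le C\norm{u_\nu}_\ell^*,\\
\norm{(M_\nu\mp M)u_\nu}_\ell^*\le C\eta(h^{-1}+L)\norm{u_\nu}_\ell^*+C\theta\norm{u_\nu}_L^* .
\end{gather*}
Now $\pm(M+1)u_\nu=f_\nu-(M_\nu\mp M)u_\nu$. If $c$ is small, the estimate $\mathrm B_+(\ell,L,K)$ applied to $u_\nu$ therefore gives
\begin{equation}\label{cut}
\norm{[\Pi_+,M_\nu]u_\nu}\le C\norm{u_\nu}_\ell^*\le CK\big(\norm{f_\nu}_\ell^*+\theta\norm{u_\nu}_L^*\big).
\end{equation}

\textbf{Step 2: cutting between two copies.} Let $\ell'\le R\le L'$. By Lemma~\ref{lem:weyl}, there are $\nu_1\in[-2R,-R)$ and $\nu_2\in(R,2R]$ that satisfy \eqref{return}. Let $\Lambda$ be the projection on the frequencies $\nu_1\le k<\nu_2$. It is the difference of the two projections $e^{i\nu_jx}\Pi_+e^{-i\nu_jx}$. Since $1+\abs k/R\le3(1+\abs{k-\nu_j}/L)$, we deduce from \eqref{cut} that
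\[
\norm{[\Lambda,M]u}\le CK\big(\norm f_R^*+\theta\norm u_R^*\big).
\]
We also have $\norm{\Lambda f}\le C\norm f_R^*$. As $m^-$ is smooth, $q_\pm(\Lambda u)\le q_\pm(u)+CR^{-s}\norm u_R^*$, and $R^{-s}\le\theta$. Non-resonance, applied to $\Lambda u\in\trig_{2L'}$, now gives
\begin{equation}\label{inside}
\norm{\Pi_Ru}\le\norm{\Lambda u}\le CKL'^{10}\big(\norm f_R^*+q_\pm(u)+\theta\norm u_R^*\big).
\end{equation}

\textbf{Step 3: summation.} Let $R$ run over the numbers $2^j\ell'\le L'$, $j\ge0$. A dyadic decomposition of the frequencies gives
\[
\norm u_{\ell'}^*\le C\sum_R(\ell'/R)^s\norm{\Pi_Ru}+C(\ell'/L')^s\norm u_{L'}^* .
\]
We insert \eqref{inside} and use $(\ell'/R)^s\norm\cdot_R^*\le\norm\cdot_{\ell'}^*$ to find
\[
\norm u_{\ell'}^*\le CK'\big(\norm f_{\ell'}^*+q_\pm(u)+\theta\norm u_{\ell'}^*\big)+C(\ell'/L')^s\norm u_{L'}^* .
\]
The term containing $\theta$ is absorbed by the left-hand side, since $K'\theta\le c$.
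\end{proof}

\begin{remark}\label{rmk:dimension}
This proof uses $d=1$ in an essential way: two well-chosen frequencies suffice to separate an interval from the rest of $\Z$. In $\Z^d$ one would need a barrier along a whole closed hypersurface.
\end{remark}

\subsection{Resonances are rare}

\begin{lemma}\label{lem:wegner}
Let $h$ be small and $L\ge1/h$, and let $I\subseteq[h,2h)$ be an interval of length at most $L^{-6}$. Let $\alpha,\beta$ be holomorphic maps from a neighbourhood of $iI$ to $\trig_L$, purely imaginary on the imaginary axis. Suppose that on $iI$
\[
\norm{\partial_\eps^j\alpha}_\infty,\ \norm{\partial_\eps^j\beta}_\infty\le h\quad(j=0,1,2),\qquad\norm{Tm^--m^+}\le1/L .
\]
Then $M$ is non-resonant at scale $L$ for all $\hbar\in I$ outside a set of measure at most $CL^{-7}$.
\end{lemma}

\begin{proof}
A dot denotes the derivative in $\hbar$. In the expression $e^aP_{i\hbar}e^{2b}P_{i\hbar}e^au$ with $u\in\trig_{2L}$, each derivative in $x$ costs at most $CL$, by Bernstein's inequality. Each derivative in $\hbar$ therefore costs at most $CL^2$, and
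\begin{equation}\label{derivatives}
\norm{\dot Mu}\le CL^2\norm u,\qquad\norm{\ddot Mu}\le CL^4\norm u\qquad(u\in\trig_{2L}).
\end{equation}
Also $\norm{Mm^--m^-}=\norm{Tm^--\bar Tm^-}\le2/L$.

Fix a point of $I$, and let $Q\coloneqq iM^*\dot M$ at that point. Let $E$ be the operator of Lemma~\ref{lem:gap} for $\alpha'=\partial_\eps\alpha$ and $\beta'=\partial_\eps\beta$, and let $E_1\coloneqq e^{-a}Ee^a$. Then $\dot T=-iTE_1$, whence $Q=E_1+M^*E_1^\top M$ and
\[
(u|Qu)=(u|E_1u)+(\overline{Mu}\,|E_1\overline{Mu}).
\]
Since $\pair{Mu,m^-}=\pair{u,Mm^-}$, Lemma~\ref{lem:gap} gives
\begin{equation}\label{positive}
(u|Qu)\ge\lambda/2\qquad\text{if }u\in\trig_{2L},\ \norm u=1\text{ and }\abs{\pair{u,m^-}}\le2/L .
\end{equation}

Fix a sign. Suppose that non-resonance fails for this sign at points $\hbar_1,\dots,\hbar_J\in I$ whose mutual distances are at least $L^{-8}$, with $J=\dim\trig_{2L}+1\le4L+2$. Write $M_j$ for $M$ at $\hbar_j$, and choose unit vectors $u_j\in\trig_{2L}$ such that
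\[
\norm{(M_j\pm1)u_j}+q_\pm(u_j)\le L^{-10}.
\]
These vectors satisfy $\abs{\pair{u_j,m^-}}\le2/L$. For the sign $-$ this is immediate, and for the sign $+$ it follows by pairing $(M_j+1)u_j$ with $m^-$. So \eqref{positive} applies to them. For $j\ne k$, unitarity and \eqref{derivatives} give
\begin{align*}
O(L^{-10})=(M_ju_j|M_ku_k)-(u_j|u_k)&=\big(M_ju_j\,\big|\,(M_k-M_j)u_k\big)\\
&=-i(\hbar_k-\hbar_j)\big((u_j|Qu_k)+O(L^{-2})\big).
\end{align*}
Hence $(u_j|Qu_k)=O(L^{-2})$. The $J\times J$ matrix $((u_j|Qu_k))$ is then strictly diagonally dominant. This is impossible, because the $u_j$ are linearly dependent. For each sign, the resonant set is thus covered by fewer than $J$ intervals of length $2L^{-8}$.
\end{proof}

\section{Reaching the imaginary axis}\label{sec:main}

\subsection{The iteration}

Given $A\ge2$, we take $p\coloneqq600+3A$ and $s=N\coloneqq2000(A+2)p$. None of the exponents below is optimized. The first scales are
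\[
\ell_0\coloneqq1,\qquad L_0\coloneqq h^{-1/3},\qquad\eta_0\coloneqq h^{A+2},\qquad\delta_0\coloneqq h^2,\qquad\ell_1\coloneqq\eta_0^{-40},
\]
and $K_0$ is the constant of Lemma~\ref{lem:first}. For $n\ge1$ we set
\[
L_n\coloneqq\ell_n^2,\qquad K_n\coloneqq L_n^{11},\qquad\eta_n\coloneqq L_n^{-13},\qquad\delta_n\coloneqq L_n^{-30},\qquad\ell_{n+1}\coloneqq L_n^{500}.
\]
Our choice of $s$ and $N$ ensures that
\begin{equation}\label{choice}
\theta_n\coloneqq(\ell_n/L_n)^s\le L_{n+1}^{-p}\quad(n\ge0),\qquad h^{2N}\le L_1^{-p}.
\end{equation}

We will use Cauchy's estimates in discs centred on the imaginary axis. As $P_\eps$ is unbounded for $\sigma<0$, we freeze its high frequencies. Each interval $I$ constructed at stage $n\ge1$ will have a marked point $\hbar_I\in I$, and we put
\[
P_\eps^I\coloneqq e^{-\eps\ham}\Pi_{L_n}+P_{i\hbar_I}(1-\Pi_{L_n}),\qquad T^I\coloneqq e^bP_\eps^Ie^a,\qquad D_I\coloneqq\{\abs{\eps-i\hbar_I}<4\delta_n\}.
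\]
On $D_I$ the symbol of $P^I_\eps$ is bounded by $2$, and $\re(S/\eps)=O(1)$. By Leibniz's rule, the factors $e^{\pm S(t)/\eps}$ are then uniformly bounded on $X_\ell$ and $X_\ell^*$ for all $\ell\ge1/h$.

We will also use the two-constants theorem in the following form. If a holomorphic map from a disc to a Banach space is bounded by $C$, and by $r\le1$ on a diameter, then it is bounded by $C'r^{1/3}$ on the concentric disc of half the radius.

\begin{proposition}\label{prop:iteration}
For small $h$, there are finite families $\mathcal I_n$ of disjoint half-open intervals, with $\mathcal I_0=\{[h,2h)\}$. For $n\ge1$, each $I\in\mathcal I_n$ has length in $[\delta_n/2,\delta_n]$ and lies in an interval of $\mathcal I_{n-1}$. The points of $[h,2h)$ that are not covered by every $\mathcal I_n$ have measure at most $Ch^{A+2}$.

For each $I\in\mathcal I_n$ there are holomorphic maps $\alpha_n,\beta_n$ from
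\[
\mathcal N_I\coloneqq\{\eps\in\CC:\dist(\eps,iI)<\delta_n/2\}
\]
to $\trig_{L_n}$, purely imaginary on the imaginary axis, with $\alpha_0=\beta_0=0$. Together with the operators $T$, $T^I$ and $M$ built from them, they have the following properties.
\begin{enumerate}[(a)]
\item For $n\ge1$ and $j\le2$, $\abs{\partial_\eps^j(\alpha_n-\alpha_{n-1})}_{\ell_n}+\abs{\partial_\eps^j(\beta_n-\beta_{n-1})}_{\ell_n}\le L_n^{-A-1}$ on $\mathcal N_I$.
\item $\norm{Tm^--m^+}_{\ell_{n+1}}\le CL_{n+1}^{-p}$ on $\mathcal N_I\cap i\R$.
\item For $n\ge1$, $\norm{T^Im^--m^+}_{L_n}\le CL_{n+1}^{-p/3}$ on $\mathcal N_I$.
\item $M$ satisfies $\mathrm B_+(\ell_n,L_n,K_n)$ for every $\hbar\in I$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $n=0$, (b) follows from Lemma~\ref{lem:flow}(b) and \eqref{choice}, and (d) is Lemma~\ref{lem:first}. Let $n\ge1$, assume that stage $n-1$ is complete, and fix an interval of $\mathcal I_{n-1}$. We write $\alpha,\beta$ for $\alpha_{n-1},\beta_{n-1}$, and $\ell,L,K,\theta,\delta$ for the quantities with index $n$. The norm $\abs\cdot_\ell$ decreases with $\ell$, so (a) gives
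\begin{equation}\label{old}
\abs{\partial_\eps^j\alpha}_{\ell_{n-1}}+\abs{\partial_\eps^j\beta}_{\ell_{n-1}}\le h\qquad(j\le2).
\end{equation}

\textbf{Step 1: choice of the intervals.} Split our interval into half-open pieces with lengths in $[\delta/2,\delta]$. We keep a piece $I$ if it contains an $\eta_0$-Diophantine point $\hbar_I$ at which $M$ is non-resonant at scale $L$. By Lemma~\ref{lem:wegner}, the resonant points in all the intervals of $\mathcal I_{n-1}$ have total measure at most $Ch/L$. A discarded piece consists of resonant or non-Diophantine points. The measure discarded over all stages is thus at most $4\eta_0+Ch\sum_{n\ge1}L_n^{-1}\le Ch^{A+2}$.

Fix a piece $I$ that is kept. By (d), \eqref{old} and \eqref{choice}, Proposition~\ref{prop:scale} applies at $\hbar_I$, with the scales of index $n-1$ and $\ell'=\ell_n$. Since $CK_{n-1}\log L\le L^{1/2}$, we obtain
\begin{equation}\label{newbarrier}
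\text{at }\hbar_I,\quad M\text{ satisfies }\mathrm B_\pm(\ell,L,L^{21/2}).
\end{equation}

\textbf{Step 2: a relaxed equation.} Let $Y$ be the space of quintuples $y=(f,g,t,e_1,e_2)$ in $\trig_L^2\times\CC\times X_\ell^2$, with the norm
\[
\norm y_Y\coloneqq\abs f_\ell+\abs g_\ell+\abs t+\sum_{j=1,2}\big(\norm{e_j}_\ell+\theta^{-1}\norm{e_j}_L\big).
\]
The disc $D_I$ lies in the domain of $\alpha$ and $\beta$. For $\eps\in D_I$, set
\[
\mathcal F(\eps,y)\coloneqq T_\eps^I[\alpha+if,\beta+ig]\,m^--(1+t)m^+-e_1-ie_2,\qquad\mathcal F^\sharp(\eps,y)\coloneqq\overline{\mathcal F(-\bar\eps,\bar y)} .
\]
The map $\mathbf F\coloneqq\big(\frac12(\mathcal F+\mathcal F^\sharp),\frac1{2i}(\mathcal F-\mathcal F^\sharp)\big)$ is holomorphic from $D_I\times Y$ to $X_\ell^2$. It equals $(\re\mathcal F,\im\mathcal F)$ when $\eps$ is imaginary and $y$ is real. For $\norm y_Y\le1$,
\begin{equation}\label{smooth}
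\norm{\partial_y^2\mathbf F}\le C,\qquad\norm{\partial_\eps\mathbf F}+\norm{\partial_\eps\partial_y\mathbf F}\le CL^2 .
\end{equation}
We also have the identity
\begin{equation}\label{freeze}
(T-T^I)m^-=e^b(P_\eps-P_\eps^I)(1-\Pi_L)e^am^-\qquad(\sigma\ge0).
\end{equation}
Since $\sqrt\ell\ge\max(1/h,\ell_{n-1})$, the function $e^am^-$ is bounded in $X_{\sqrt\ell}$. By \eqref{tail}, the right-hand side of \eqref{freeze} has norm at most $C\ell^{-s/2}\le L^{-p}$ in $X_\ell$. With (b), this gives
\begin{equation}\label{start}
\norm{\mathbf F(\eps,0)}_\ell\le CL^{-p}\qquad\text{on }D_I\cap i\R .
\end{equation}

\textbf{Step 3: an approximate right inverse.} In this step $\eps=i\hbar_I$, so $T^I=T$. We first dualize $\mathrm B_-$. For $G\in X_\ell$, the linear form
\[
\big((M-1)w,\ \pair{w,m^-},\ \theta w\big)\longmapsto\pair{w,G}\qquad(w\in L^2)
\]
has norm at most $CK\norm G_\ell$ on a subspace of the Hilbert space $X_\ell^*\times\CC\times X_L^*$. Extend it by continuity, and by zero on the orthogonal complement. As $M=M^\top$, we obtain $(u,t',e')$, depending linearly on $G$, such that
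\begin{equation}\label{dual}
(M-1)u+t'm^-+e'=G,\qquad\norm u_\ell+\abs{t'}+\norm{e'}_\ell+\theta^{-1}\norm{e'}_L\le CK\norm G_\ell .
\end{equation}
The bound on $\norm{e'}_\ell$ comes from the equation itself.

Now let $G_1,G_2\in X_\ell$ be real, of norm at most one. Apply \eqref{dual} to $G=-2iT^\top G_1$, and multiply by $\frac i2\bar T=\frac i2(T^\top)^{-1}$:
\[
\tfrac i2(T-\bar T)u+\tfrac i2t'\,\bar Tm^-+\tfrac i2\bar Te'=G_1 .
\]
The operator $\frac i2(T-\bar T)$ is real, and it sends a real function $w$ to $\re(iTw)$. Moreover $\bar Tm^-=m^++O(L^{-p})$ in $X_\ell$. We take real parts and set
\[
f\coloneqq\frac{\re u}{m^-},\qquad g\coloneqq\frac{G_2-\re T(fm^-)}{m^+},\qquad t\coloneqq-\re\frac{it'}2,\qquad e_1\coloneqq-\re\frac{i\bar Te'}2,\qquad e_2\coloneqq0 .
\]
Then, in $X_\ell$,
\begin{equation}\label{linear}
iT(fm^-)+igm^+-tm^+-e_1-ie_2=G_1+iG_2+O(KL^{-p}).
\end{equation}
Finally we replace $f,g$ by $\Pi_Lf,\Pi_Lg$, and change $e_1+ie_2$ so that the left-hand side of \eqref{linear} stays the same. By \eqref{tail}, this change is $O(K)$ in $X_\ell$ and $O(K\theta)$ in $X_L$. Note also that $\abs{\Pi_Lf}_\ell\le CL^{1/2}\norm f_\ell$, and likewise for $g$.

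Extending by complex linearity, we have defined a real operator $\mathcal R\colon X_\ell^2\to Y$. The left-hand side of \eqref{linear} differs from $\partial_y\mathcal F(i\hbar_I,0)y$ only by $ig(Tm^--m^+)$. Therefore
\begin{equation}\label{inverse}
\norm{\mathcal R}\le CKL^{1/2}\le L^{12},\qquad\norm{\partial_y\mathbf F(i\hbar_I,0)\mathcal R-1}\le CL^{12-p}.
\end{equation}

\textbf{Step 4: the correction.} For $\eps\in D_I$, consider the map $G\mapsto G-\mathbf F(\eps,\mathcal RG)$ on the ball of radius $L^{-25}$ in $X_\ell^2$. By \eqref{smooth} and \eqref{inverse}, its Lipschitz constant is at most
\[
CL^{12}\big(L^{-p}+\delta L^2+L^{-13}\big)\le\tfrac12 .
\]
By \eqref{smooth} and \eqref{start}, its value at $0$ has norm at most $C(L^{-p}+\delta L^2)\le L^{-26}$. It therefore has a fixed point $G(\eps)$, which is holomorphic on $D_I$ and real on $D_I\cap i\R$.

The map $y\coloneqq\mathcal RG$ satisfies $\mathcal F(\eps,y(\eps))=0$. It is bounded by $1$ on $D_I$, and by $CL^{12-p}$ on the diameter $D_I\cap i\R$ because of \eqref{start}. We define $\alpha_n\coloneqq\alpha+if$ and $\beta_n\coloneqq\beta+ig$, where $f,g$ are the first two components of $y$. The two-constants theorem bounds $y$ by $CL^{4-p/3}$ on the disc of radius $2\delta$. The set $\mathcal N_I$ lies in the disc of radius $3\delta/2$. So Cauchy's estimates bound $y$ and its first two derivatives on $\mathcal N_I$ by $CL^{64-p/3}\le L^{-A-1}$. This is (a).

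From now on, $T^I$ and $T$ are built from $\alpha_n,\beta_n$. On the diameter, $T^I$ is unitary, $t$ is real and small, and
\[
T^Im^-=(1+t)m^++e_1+ie_2,\qquad\norm{e_1+ie_2}_L\le\theta .
\]
Taking $L^2$ norms gives $\abs t\le\theta$, so $\norm{T^Im^--m^+}_L\le C\theta$ on the diameter. The two-constants theorem and \eqref{choice} then give (c). The function $e^am^-$ is bounded in $X_\ell$, so \eqref{freeze} and \eqref{tail} yield
\begin{equation}\label{unfreeze}
\norm{(T-T^I)m^-}_L\le C\theta\qquad(\eps\in D_I,\ \sigma\ge0).
\end{equation}
This proves (b), with a constant that does not depend on the one from the previous stage.

\textbf{Step 5: persistence of the barrier.} Let $M$ be the operator in \eqref{newbarrier}, and let $M'$ be built from $\alpha_n,\beta_n$ at some $\hbar\in I$. The exponents $a,b$ of these two operators differ by at most $C\delta h^{-2}+CL^{12-p}\le L^{-13}$ in the norm $\abs\cdot_\ell$. The symbols of $P_{i\hbar}$ and $P_{i\hbar_I}$ differ by at most $\delta L^2$ on $[-L,L]$. By \eqref{mult} and \eqref{symbol},
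\[
\norm{(M'-M)u}_\ell^*\le CL^{-13}\norm u_\ell^*+C\theta\norm u_L^* .
\]
So $M'$ satisfies $\mathrm B_+(\ell,L,CL^{21/2})$, which implies (d).
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each small dyadic $h$, take the points of $[h,2h)$ that are covered by all the families $\mathcal I_n$. Let $\mathcal G$ be the union of these sets, intersected with $(0,h_0)$. It satisfies the required measure estimate if $h_0$ is small. Fix $\hbar\in\mathcal G\cap[h,2h)$, and let $I_n\in\mathcal I_n$ be the nested intervals that contain it.

\textbf{Step 1: the solution on the axis.} A function $g\in\trig_L$ satisfies $\norm g_{\cont^A}\le CL^A\abs g_\ell$. By Proposition~\ref{prop:iteration}(a), the functions $\alpha_n(i\hbar),\beta_n(i\hbar)$ converge in $\cont^A$ to purely imaginary functions $\alpha,\beta$. Their derivatives in $\eps$ converge uniformly to real functions $\alpha',\beta'$. In these norms, all four limits are bounded by $h$. Passing to the limit in (b), we get
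\[
e^bP_{i\hbar}e^am^-=m^+ .
\]
Define $(\phi_{i\hbar},\psi_{i\hbar})$ by normalizing the real pair $(i\hbar a,i\hbar b)$. Then $\Psi$ equals $e^am^-$ up to a constant phase, and (ii) holds. The $\cont^A$ estimate in (i) follows from \eqref{defT}.

\textbf{Step 2: continuation along the segment.} Let $\eps=\sigma+i\hbar$ with $0<\sigma\le\hbar$. We check that Proposition~\ref{prop:finish}(a) applies. If $\sigma\ge\delta_1/2$, the residuals of $(0,0)$ are at most $Ch^{2N+1}\le L_1^{-p}\le\sigma^5$.

Otherwise, let $n\ge1$ be such that $\delta_{n+1}/2\le\sigma<\delta_n/2$, put $I=I_n$, and consider the pair $(\alpha_n(\eps),\beta_n(\eps))$. On $\mathcal N_I$, these maps and their derivatives are bounded by $h$, and they are purely imaginary at $i\hbar$. Their real parts at $\eps$ are thus bounded by $h\sigma$, so twice this pair is admissible.

Let $F\coloneqq T^Im^--m^+$. The identity $T^I(\eps)^\top\,\overline{T^I(-\bar\eps)}=1$ holds on the imaginary axis, hence on all of $\mathcal N_I$. It implies
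\[
T^I(\eps)^\top m^+-m^-=-T^I(\eps)^\top\,\overline{F(-\bar\eps)} .
\]
By Proposition~\ref{prop:iteration}(c), both residuals of $T^I$ are therefore $O(L_{n+1}^{-p/3})$ in $X_{L_n}$. The same holds for $T$, by \eqref{unfreeze} and its analogue for $T^\top m^+$, which has the same proof. Since $\norm\cdot_\infty\le CL_n^{1/2}\norm\cdot_{L_n}$, the uniform norms of the residuals are at most
\[
CL_n^{1/2}L_{n+1}^{-200}\le(\delta_{n+1}/2)^5\le\sigma^5 .
\]

The whole segment thus lies in the open set $\Omega$, on which the potentials are holomorphic. Its endpoint $\hbar+i\hbar$ lies in $U\subseteq\Omega$. Moreover, the admissible solution that we have found at $\eps$ is within $\sigma^2$ of $(\alpha_n(\eps),\beta_n(\eps))$, and this pair tends to $(\alpha,\beta)$ as $\sigma\downarrow0$. This completes the proof of (i).

\textbf{Step 3: optimality.} By Proposition~\ref{prop:iteration}(c) and Cauchy's estimate, the derivative
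\[
\partial_\eps\big(T^{I_n}m^-\big)=e^{b_n}\Big((\partial_\eps b_n)P_\eps^{I_n}+P_\eps^{I_n}\big(\partial_\eps a_n-\Pi_{L_n}\ham\big)\Big)e^{a_n}m^-
\]
tends to $0$ in $L^2$ at $\eps=i\hbar$. Here $a_n,b_n$ are given by \eqref{defT} for the pair $(\alpha_n,\beta_n)$. At this point $e^{a_n}m^-\to e^am^-$ in $\cont^2$, and $P_{i\hbar}^{I_n}\to P_{i\hbar}$ strongly. In the limit we obtain $E\Psi=0$, where $E=\ham-a'-P_{i\hbar}^*b'P_{i\hbar}$ is the operator of Lemma~\ref{lem:gap}. That lemma gives $E\ge\lambda/2$ on $\Psi^\perp$. As quadratic forms on $H^1$, we thus have
\[
(w|Ew)\ge\frac\lambda2\big(\norm w^2-\abs{(\Psi|w)}^2\big).
\]
If $\Gamma\in\mathcal S_\hbar$ has finite energy, the two marginal constraints give
\[
\tr(\ham\Gamma)=\int a'\mu^-+\int b'\mu^++\tr(E\Gamma).
\]
For the pure state $\Psi$ the last term vanishes, and \eqref{brenier} follows. A state satisfies $(\Psi|\Gamma\Psi)=1$ only if it is the projection on $\Psi$, which gives uniqueness. Finally, by (i),
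\[
(\Psi|\ham\Psi)=\frac1{2\hbar^2}\int\abs{\partial_x\phi_{i\hbar}}^2\mu^-+\frac12\int\abs{\partial_xm^-}^2=\hbar^{-2}v_0+O(1).\qedhere
\]
\end{proof}

\end{document}
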